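# Doubly Exponential Complexity of a Downshift Bundle Method under a Concave Constraint

Claude

*Autonomous unpublished manuscript*

Dao's convergence theorem for a nonconvex bundle method admits lower-$C^1$ and upper-$C^1$ objectives, but only lower-$C^1$ constraints. We determine the cost of removing this asymmetry. We consider the first-order version of the method, with a feasible start and without recycling of planes, on Lipschitz data that are weakly convex or weakly concave. With a weakly convex constraint, tolerance $\varepsilon$ is reached in $O(\varepsilon^{-2})$ serious steps. With a weakly concave constraint, the worst case over all dimensions is $\exp\exp\Theta(1/\varepsilon)$ if the inner loop keeps all its cutting planes. If it keeps only three planes, the worst case in $\mathbb R^n$ at a fixed small tolerance is $\exp\exp\Theta(n)$. Both lower bounds are attained with a convex objective and a concave constraint, each piecewise affine.

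*Keywords:* Bundle method, constrained optimization, downshift, upper-$C^1$ function, worst-case complexity, aggregation

## 1. Introduction

A bundle method learns about a nonsmooth function from the trial steps it rejects. Without convexity, the tangent at a rejected point may lie too high to be used, and Mifflin [13] proposed shifting it down. Noll [15] analysed this device in combination with proximity control, and Gabarrou, Alazard and Noll [6] treated lower-$C^1$ constraints. Upper-$C^1$ objectives were included by Dao, Gwinner, Noll and Ovcharova [2] under linear constraints, and by Dao [1] for the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& h(x)\leqslant 0,\quad x\in\mathbf C,\end{array}\tag{1}$$

where $\mathbf C\subset\mathbb R^n$ is closed and convex. In [1, Theorem 9.1] the objective may be lower-$C^1$ or upper-$C^1$, while the constraint has to be lower-$C^1$. We ask what the same algorithm can achieve when the constraint is of upper type.

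For convex and weakly convex objectives, proximal bundle methods have polynomial bounds that do not depend on the dimension; see Kiwiel [10], Díaz and Grimmer [3], and Liang, Monteiro and Zhang [12]. These bounds remain valid under the aggregation of [9]. Kong and Lewis [11] obtain a dimension-free polynomial bound for differences of convex functions by a line search method. Weakly concave terms in constraints are handled in [16, 17] by methods that use an explicit decomposition of the data. For general Lipschitz objectives on balls and boxes, Ding and Yuan [4] show that deterministic local algorithms need $\exp\Omega(n)$ oracle calls. We know of no published complexity bound for the algorithm of [1].

We study that algorithm with a feasible start, no second-order term and no recycling of planes between inner loops. The functions $f$ and $h$ are Lipschitz, and each is weakly convex or weakly concave, with fixed constants. The worst-case numbers of serious steps for a small tolerance $\varepsilon$ are as follows.

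| Constraint | Working model | Serious steps |
|---|---|---|
| weakly convex | any | $O(\varepsilon^{-2})$ |
| weakly concave | all cutting planes | $\exp\exp\Theta(1/\varepsilon)$, over all $n$ |
| weakly concave | three planes | $\exp\exp\Theta(n)$, for fixed $\varepsilon$ |

The lower bounds hold for every choice of the parameters of the method, with the proximity parameter initialized at its cap. In the examples, $f$ and $h$ have a common direction of descent with slope at least $\varepsilon$ on all of $\mathbb R^n$, so the slowness is not caused by the stopping test. The bounds concern this algorithm and are not oracle lower bounds: one additional plane restores polynomial complexity.

The difference between the last two rows is geometric. A long inner loop with all planes produces a triangular pattern of inner products, while a diagonal pattern suffices with three planes. Forster, Schmitt and Simon [5] showed, in learning theory, that these patterns of size $N$ can be realized with optimal margins of order $1/\log N$ and $1$, respectively. We prove that such patterns govern the growth of the proximity parameter, and we turn them into instances on which the same long inner loop is repeated at successive serious iterates.

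Section 2 states the algorithm. Section 3 bounds the proximity parameter. Sections 4 and 5 construct the examples, and Section 6 proves the main theorem.

## 2. Problem classes and the algorithm

We call $\varphi:\mathbb R^n\to\mathbb R$ *weakly convex* if $\varphi+\|\cdot\|^2$ is convex, and *weakly concave* if $-\varphi$ is weakly convex. Such functions are lower-$C^1$ and upper-$C^1$, respectively. With $\partial$ denoting the Clarke subdifferential, a weakly convex function satisfies

$$\varphi(y)\geqslant\varphi(x)+g^\top(y-x)-\|y-x\|^2\qquad(g\in\partial\varphi(x)).$$

An *instance* is a problem (1) together with a feasible point $x^1$ such that

- $f$ and $h$ are $1$-Lipschitz, and each is weakly convex or weakly concave;
- $f(x^1)-f(x)\leqslant1$ for all feasible $x$.

For feasible $x$, the progress function of [1] is

$$F(y,x)=\max\{f(y)-f(x),\,h(y)\}.$$

We call the two terms its *branches*. Fix parameters $0<\gamma<\tilde\gamma<1$, $\gamma<\Gamma<1$, $\theta>1$, $c>0$ and $0<\kappa<T$, and put $\eta=\tilde\gamma-\gamma$. All constants below, including implied ones, depend only on these parameters unless stated otherwise.

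The following is [1, Algorithm 5.1] with $Q_j=0$, initial memory element $T$, no recycling, and a tolerance $\varepsilon\in(0,1)$ in the stopping test.

**Algorithm 2.1.**

**Step 1.** Put $x=x^1$ and $\tau^\sharp=T$.

**Step 2** (inner loop initialization). Take $g_0\in\partial f(x)$ and put $\phi_1=m_0=g_0^\top(\cdot-x)$. Put $\tau_1=\min\{T,\max\{\tau^\sharp,\kappa\}\}$ and $k=1$.

**Step 3** (trial step). Let $y^k$ minimize $\phi_k+\frac{\tau_k}2\|\cdot-x\|^2$ on $\mathbf C$. Put
$$u_k=\tau_k(y^k-x),\qquad v_k=-\tau_k\phi_k(y^k).$$
Stop if $v_k\leqslant\varepsilon^2$.

**Step 4** (serious step). If $F(y^k,x)\leqslant\gamma\phi_k(y^k)$, accept $y^k$. In that case put $\tau^\sharp=\tau_k/\theta$ if $F(y^k,x)\leqslant\Gamma\phi_k(y^k)$ and $\tau^\sharp=\tau_k$ otherwise, replace $x$ by $y^k$, and go to Step 2.

**Step 5** (null step). Take a subgradient $g_k$ of $F(\cdot,x)$ at $y^k$ that is also a subgradient of an active branch. Form the tangent and the cutting plane
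$$t_k=F(y^k,x)+g_k^\top(\cdot-y^k),\qquad m_k=t_k-\big[t_k(x)+c\|y^k-x\|^2\big]_+ ,$$
and choose $\phi_{k+1}$ as described below.

**Step 6** (proximity control). Put $\tau_{k+1}=\theta\tau_k$ if $\max\{m_0(y^k),m_k(y^k)\}\leqslant\tilde\gamma\phi_k(y^k)$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and go to Step 3.

By optimality in Step 3, some convex combination $m_k^*$ of the planes of $\phi_k$ active at $y^k$ satisfies $-u_k\in\nabla m_k^*+N_{\mathbf C}(y^k)$. This is the *aggregate plane*. An *update rule* is any way of choosing $\phi_{k+1}$ as a maximum of finitely many convex combinations of $m_0,\dots,m_k$ such that

$$\max\{m_0,m_k,m_k^*\}\leqslant\phi_{k+1}\leqslant\max\{m_0,\dots,m_k\}.\tag{2}$$

The two extremes are the *three-plane rule* and the *complete rule*. They are the models of Remarks 4.2 and 4.1 in [1].

For $y\in\mathbf C$ we have

$$m_k^*(y)\geqslant\phi_k(y^k)-u_k^\top(y-y^k).\tag{3}$$

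All planes are nonpositive at $x$. Taking $y=x$ in (3), and using $\phi_k\geqslant m_0$, we get

$$\|u_k\|^2\leqslant v_k\leqslant\|g_0\|\,\|u_k\|.\tag{4}$$

Thus $\|u_k\|\leqslant\|g_0\|$. On an instance, $\|u_k\|\leqslant1$ and $v_k\leqslant1$. By Step 4, all serious iterates are feasible.

**Remark 2.2.** The stopping test certifies approximate criticality. Write $m_k^*=\sum_i\lambda_im_i$ and $y^0=x$. If $v_k\leqslant\varepsilon^2$, then (3) and (4) give $\|y^k-x\|\leqslant\varepsilon/\kappa$ and
$$\operatorname{dist}\Big(0,\sum_i\lambda_ig_i+N_{\mathbf C}(y^k)\Big)\leqslant\varepsilon,\qquad c\sum_i\lambda_i\|y^i-x\|^2\leqslant-m_k^*(x)\leqslant\varepsilon^2/\kappa .$$

## 3. Growth of the proximity parameter

In this section the algorithm runs on an instance. We first reduce the counting of steps to a bound on $\tau_k$. The estimate for null steps is the standard one; compare [3, 10].

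**Lemma 3.1.** *If $\tau_k\leqslant\hat\tau$ throughout a run, then there are at most $\hat\tau/(\gamma\varepsilon^2)$ serious steps, and each inner loop has $O\big(\varepsilon^{-2}(1+\log(\hat\tau/\kappa))\big)$ trial steps.*

**Proof.** A serious step decreases $f$ by at least $\gamma v_k/\tau_k>\gamma\varepsilon^2/\hat\tau$. This proves the first claim.

Put $\psi_k=v_k-\frac12\|u_k\|^2$, so that $v_k/2\leqslant\psi_k\leqslant v_k\leqslant 1$. Consider a null step with $\tau_{k+1}=\tau_k$, and let $\Delta=\|u_{k+1}-u_k\|$. By (2) and (3), $v_{k+1}\leqslant v_k+u_k^\top(u_{k+1}-u_k)$, that is, $\psi_{k+1}\leqslant\psi_k-\Delta^2/2$.

By Step 6, $\phi_{k+1}(y^k)>\tilde\gamma\phi_k(y^k)$. As $\phi_{k+1}$ is $1$-Lipschitz, $v_{k+1}\leqslant\tilde\gamma v_k+\Delta$. Also $\frac12(\|u_k\|^2-\|u_{k+1}\|^2)\leqslant\Delta$. Hence
$$\psi_k-\psi_{k+1}\geqslant\max\{\Delta^2/2,\ (1-\tilde\gamma)\psi_k-2\Delta\}\geqslant(1-\tilde\gamma)^2\psi_k^2/32 .$$
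Until the algorithm stops, $1/\psi_k$ stays below $2/\varepsilon^2$, and it grows by at least $(1-\tilde\gamma)^2/32$ at each such step. So an inner loop uses each value of $\tau$ at most $O(\varepsilon^{-2})$ times. $\square$

Put $\bar\tau=(c+1)/\eta$. We call a counter $k$ a *large increase* if $\tau_k\geqslant\bar\tau$ and $\tau_{k+1}=\theta\tau_k$.

**Lemma 3.2.** *If $k$ is a large increase, then $t_k$ is a tangent of $h$, the function $h$ is not weakly convex, and $m_k=g_k^\top(\cdot-x)-c\|y^k-x\|^2$.*

**Proof.** Steps 4 and 6 and inequality (4) give
$$F(y^k,x)-\max\{m_0(y^k),m_k(y^k)\}>\eta v_k/\tau_k\geqslant(c+1)\|y^k-x\|^2.\tag{5}$$
Since $F(y^k,x)-m_k(y^k)$ is the downshift, we obtain $t_k(x)>\|y^k-x\|^2$. This gives the formula for $m_k$. Both branches are nonpositive at $x$, so the branch used in Step 5 is not weakly convex.

If that branch were $f-f(x)$, then $f$ would be weakly concave. Then $F(y^k,x)-m_0(y^k)\leqslant\|y^k-x\|^2$, contrary to (5). $\square$

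At a null step put $w_k=u_k/v_k$. By (4), $\|w_k\|\leqslant v_k^{-1/2}<1/\varepsilon$.

**Lemma 3.3.** *Let $k$ and $l$ be large increases in the same inner loop. Then the following statements hold.*

*(i) $g_l^\top w_l\leqslant-\tilde\gamma+c/\tau_l$.*

*(ii) If $k<l$, then $g_l^\top w_k\geqslant-\gamma-\varepsilon^{-2}(2\tau_k/\tau_l+4/\tau_k)$.*

*(iii) If $k<l$ and the complete rule is used, then $g_k^\top w_l\leqslant-1+c\,\varepsilon^{-2}\tau_l/\tau_k^2$.*

**Proof.** (i) Multiply $m_l(y^l)\leqslant-\tilde\gamma v_l/\tau_l$ by $\tau_l/v_l$, and use Lemma 3.2 and (4).

(ii) Since $h$ is $1$-Lipschitz, $t_l(x)\leqslant h(x)+2\|y^l-x\|\leqslant2/\tau_l$. By Lemma 3.2, $h$ is weakly concave and $F(y^k,x)=h(y^k)$. Therefore
$$-\frac{\gamma v_k}{\tau_k}<h(y^k)\leqslant t_l(y^k)+\|y^k-y^l\|^2\leqslant\frac2{\tau_l}+\frac{g_l^\top u_k}{\tau_k}+\frac4{\tau_k^2}.$$
Multiply by $\tau_k/v_k$ and use $v_k>\varepsilon^2$.

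(iii) Here $g_k^\top u_l/\tau_l-c/\tau_k^2\leqslant m_k(y^l)\leqslant\phi_l(y^l)=-v_l/\tau_l$. Multiply by $\tau_l/v_l$. $\square$

We will use Hilbert's inequality [7, Section 8.12]: for $a,b\in\mathbb R^N$,
$$\Big|\sum_{i\neq j}\frac{a_ib_j}{i-j}\Big|\leqslant\pi\|a\|\|b\|.\tag{6}$$

**Proposition 3.4.** *Let $B$ be the least integer power of $\theta$ with $B\geqslant\max\{1/\kappa,\ 24(c+1)/(\eta\varepsilon^2)\}$. Then $\tau_k\leqslant TB^{2\bar N+2}$ throughout the run, where one may take*

*(i) $\bar N=(1+4/(\eta\varepsilon))^n$ for every update rule;*

*(ii) $\bar N=\exp(1+2\pi/(\eta\varepsilon))$ for the complete rule.*

**Proof.** Suppose that the parameter exceeds $\tau_1B^{2N}$ in some inner loop, for an integer $N\geqslant1$. It suffices to prove $N\leqslant\bar N$.

For $i=1,\dots,N$, let $k_i$ be the counter at which the parameter is increased from the value $\tau_1B^{N+i}$. Since $\tau_1B\geqslant1$, we have $\tau_{k_i}\geqslant B\geqslant\bar\tau$. For $i<j$ we also have
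$$\tau_{k_i}/\tau_{k_j}\leqslant1/B,\qquad\tau_{k_j}/\tau_{k_i}^2\leqslant1/(\tau_1B^2)\leqslant1/B .$$
So each error term in Lemma 3.3 is at most $\eta/4$. The numbers $A_{ij}=g_{k_i}^\top w_{k_j}$ therefore satisfy
$$A_{ij}\geqslant-\gamma-\eta/4\quad(i>j),\qquad A_{ii}\leqslant-\gamma-3\eta/4 .$$

(i) For $i>j$ we get $\|w_{k_i}-w_{k_j}\|\geqslant A_{ij}-A_{ii}\geqslant\eta/2$. These points lie in a ball of radius $1/\varepsilon$, and comparison of volumes gives the bound.

(ii) Under the complete rule, also $A_{ji}\leqslant-\gamma-3\eta/4$ for $i>j$. Apply (6) in each coordinate of $\mathbb R^n$, and then the Cauchy–Schwarz inequality. This yields
$$\frac{\pi N}\varepsilon\geqslant\sum_{i\ne j}\frac{A_{ij}}{i-j}=\sum_{i>j}\frac{A_{ij}-A_{ji}}{i-j}\geqslant\frac\eta2\sum_{m=1}^N\frac{N-m}m\geqslant\frac\eta2N(\log N-1).\qquad\square$$

## 4. Two systems of vectors

Let $\Lambda$ be the least integer power of $\theta$ with $\Lambda\geqslant16$, and put $\sigma=1/(4\Lambda)$.

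An *$(N,\delta)$-system* consists of vectors $a_1,\dots,a_N$ and $r_1,\dots,r_{N+1}$ in $\mathbb R^d$ such that
$$|a_l^\top a_i-\sigma G_{li}|\leqslant\delta,\qquad|r_l^\top a_i-\omega_{li}|\leqslant\delta\tag{7}$$
for all indices. Here the $G_{li}$ are any numbers with
$$G_{ii}=9,\qquad G_{li}\in[-4,-3]\ \text{ if }|l-i|=1,\qquad G_{li}\in[0,1]\ \text{ if }|l-i|>1,$$
and the $\omega_{li}\in\{0,1\}$ follow one of two patterns. The system is *triangular* if $\omega_{li}=0$ exactly when $l\leqslant i$. It is *diagonal* if $\omega_{li}=0$ exactly when $l=i$. In both cases $\omega_{li}=1$ for $l>i$. The *radius* of the system is $R=\max\{1,\|r_1\|,\dots,\|r_{N+1}\|\}$.

**Lemma 4.1.** *Fix $\delta\in(0,1)$, and let implied constants depend on $\delta$ as well.*

*(i) For every integer $D\geqslant1$ there is a triangular $(2^D-1,\delta)$-system with $R=O(D)$ and $d=O(D^3)$.*

*(ii) For every $N\geqslant2$ there is a diagonal $(N,\delta)$-system with $R=O(1)$ and $d=O(\log N)$.*

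**Proof.** We first find unit vectors $s_i$ with nonnegative entries, and vectors $s_l'$, such that $s_l'^\top s_i=\omega_{li}$.

For (i) we use the well-known dyadic factorization of the triangular matrix. Number the leaves of the complete binary tree of depth $D$ from left to right, and take one coordinate for each edge. Let $s_i$ be $D^{-1/2}$ times the indicator of the path from the root to leaf $i$. Let $s_l'$ be $D^{1/2}$ times the indicator of the left edges at those nodes where the path to $l$ turns right. The two supports share one edge if $i<l$, and none otherwise. Moreover $\|s_l'\|\leqslant D$.

For (ii) take $s_i=(e_0+e_i)/\sqrt2$ and $s'_l=\sqrt2(e_0-e_l)$, where $e_0,e_1,\dots$ are coordinate vectors. Then $\|s'_l\|=2$.

In both cases the vectors
$$\hat a_i=\sqrt\sigma\,\big(2(e_i-e_{i-1}),\,s_i\big),\qquad\hat r_l=\sigma^{-1/2}(0,\,s_l')$$
satisfy (7) with no error.

We now use the Johnson–Lindenstrauss lemma [8] in its polarized form. Given $m\geqslant2$ vectors and $0<\beta<1$, there is a linear map into $\mathbb R^d$, $d=O(\beta^{-2}\log m)$, that changes each inner product $a^\top b$ among them, including those with $a=b$, by at most $\beta\|a\|\|b\|$. Apply it to the $2N+1$ vectors above, with $\beta=\delta/(3D)$ in (i) and $\beta=\delta/6$ in (ii). $\square$

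## 5. A long inner loop

In the example, the objective reveals its affine pieces one at a time, as in classical lower bounds [14], and each new piece turns the trial direction. In the new direction the constraint rejects the step. Its downshifted tangent, however, lies below the model there, so the proximity parameter is increased. After $N$ such stages a very short step is accepted, and a symmetry restarts the process.

Take an $(N,\delta)$-system. Define
$$M=\max\Big\{2,\frac{2c}{\sigma T}\Big\},\qquad K=\frac{M\theta}{\theta-1},\qquad T_l=T\Lambda^{l-1},\qquad\tau_*=T_{N+1},$$
$$\alpha=\frac\delta{\sqrt{1-\gamma}},\qquad\chi_0=\frac{\delta(1-1/M)}{2\tau_*},\qquad M_1=2M,\qquad M_l=M\quad(l\geqslant2).$$
Write $y=(\xi,\chi,\zeta,z)\in\mathbb R^3\times\mathbb R^d$, and introduce the affine functions
$$P_l(y)=\zeta+a_l^\top z-\sigma/T_l\quad(l\leqslant N),\qquad P_{N+1}(y)=\zeta-\delta\chi_0/M,$$
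$$H_l(y)=(1-8\Lambda)\zeta-(19r_{N+1}+6\Lambda r_l)^\top z+b_l\quad(l\leqslant N+1),$$
where $b_l=(2-1/\Lambda)/T_l$ for $l\leqslant N$ and $b_{N+1}=0$. The objective and the constraint are
$$\begin{aligned}f(y)&=-\alpha\xi-\zeta+\max\{\delta|\chi|,\ M_1P_1(y),\dots,M_{N+1}P_{N+1}(y)\},\\ h(y)&=-|\chi|+K\min\{H_1(y),\dots,H_{N+1}(y)\}.\end{aligned}\tag{8}$$
Thus $f$ is convex and $h$ is concave. In this section $\mathbf C$ is the whole space and the stopping test is ignored. The data will be normalized in Section 6.

The constants in the terms $O(\delta)$ below do not depend on $N$, on the indices, or on the system. Hence "$\delta$ small enough" is a condition involving only the parameters of the algorithm. In particular we assume
$$\alpha+\delta\leqslant1,\qquad\alpha^2+\delta^2\leqslant\delta/4,\qquad\delta^2<\sigma.\tag{9}$$

Let $x=(0,\chi_0,0,0)$. Then $h(x)=-\chi_0<0$ and $f(x)=\delta\chi_0$, and $f$ is affine near $x$ with gradient $g_0=(-\alpha,\delta,-1,0)$. Put
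$$p_l(y)=-\alpha\xi-\zeta+M_lP_l(y)-\delta\chi_0,\qquad q_l=(0,1,0,0)+K\nabla H_l .$$
The $p_l$ are pieces of $f-f(x)$, the $q_l$ are the gradients of the pieces of $h$ on $\{\chi<0\}$, and
$$p_l(y)-m_0(y)=M_lP_l(y)-\delta\chi.\tag{10}$$

For $1\leqslant i\leqslant N$ and $1\leqslant t\leqslant\Lambda$, put $\tau=tT_i$ and
$$\lambda=\lambda_i(t)=\frac{1-\sigma t+\delta(\delta-\tau\chi_0)/M_i}{1+\|a_i\|^2+\delta^2/M_i^2},\qquad\bar m_{i,t}=\Big(1-\frac\lambda{M_i}\Big)m_0+\frac\lambda{M_i}p_i,$$
$$y(i,t)=x-\frac1\tau\nabla\bar m_{i,t}=x+\frac1\tau\Big(\alpha,\ -\delta\Big(1-\frac\lambda{M_i}\Big),\ 1-\lambda,\ -\lambda a_i\Big).$$
By (10), this choice of $\lambda$ makes $m_0$, $p_i$ and $\bar m_{i,t}$ agree at $y(i,t)$. Note also that $\lambda_i(t)$ decreases with $t$.

**Lemma 5.1.** *Let $\delta$ be small enough and $y=y(i,t)$. Then $0<\lambda<1$, and the following statements hold.*

*(i) $p_l(y)<m_0(y)$ for $l<i$, and $q_l^\top(y-x)<m_0(y)$ whenever $\omega_{li}=0$.*

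*(ii) If $t\leqslant\Lambda/\theta$, then $F(y,x)>0$, and $F(\cdot,x)$ is affine near $y$ with gradient $q_i$.*

*(iii) If $t=\Lambda$, then $F(y,x)>0$, and $F(\cdot,x)=p_{i+1}$ near $y$.*

**Proof.** Since $\tau\leqslant\tau_*$, we have $\tau\chi_0\leqslant\delta(1-1/M)/2$. Hence $\lambda=(1-\sigma t)/(1+9\sigma)+O(\delta)$. As $\sigma t\leqslant1/4$ and $\sigma\leqslant1/64$, it follows that
$$\tfrac12\leqslant\lambda\leqslant1-\sigma,\qquad1-\lambda=\sigma(t+9\lambda)+O(\delta).\tag{11}$$
Consequently the coordinate $\chi$ of $y$ is negative, $\tau\chi=O(\delta)$, and
$$\tau m_0(y)=-(1-\lambda)+O(\delta)\geqslant-\tfrac12+O(\delta).\tag{12}$$

*The objective.* By (7) and (11), $\tau P_{N+1}(y)=1-\lambda+O(\delta)$ and
$$\tau P_l(y)=\sigma\big[t(1-\Lambda^{i-l})+\lambda(9-G_{li})\big]+O(\delta)\qquad(l\leqslant N).$$
Up to errors $O(\delta)$, the number $\tau P_l(y)$ is therefore

- at most $\sigma(1-\Lambda+13)\leqslant-2\sigma$ if $l<i$;
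- zero if $l=i$;
- at least $\sigma(t-1+12\lambda)\geqslant1-\lambda+\sigma/2$ if $l=i+1\leqslant N$;
- at most $1-\lambda$ if $l>i+1$;
- at most $\sigma(\Lambda+13)<1/2$ in all cases.

The first item and (10) give the first part of (i). The list, with the value of $\tau P_{N+1}(y)$, also shows that the maximum in (8) is attained only by $MP_{i+1}$, including when $i=N$. Thus $f-f(x)=p_{i+1}$ near $y$. We have $\tau p_{i+1}(y)=M\tau P_{i+1}(y)-(1-\lambda)+O(\delta)$ and $(M-1)(1-\lambda)\geqslant\sigma$. Hence
$$\sigma/2\leqslant\tau\,(f(y)-f(x))\leqslant M/2 .\tag{13}$$

*The constraint.* Using $8\Lambda=2/\sigma$, $\omega_{N+1,i}=1$ and (11), we find
$$\begin{aligned}\tau(H_l(y)-b_l)&=(1-\lambda)-2(t+9\lambda)+19\lambda+6\Lambda\lambda\omega_{li}+O(\delta)\\&=1-2t+6\Lambda\lambda\omega_{li}+O(\delta).\end{aligned}\tag{14}$$
If $\omega_{li}=0$, this gives $\tau q_l^\top(y-x)=K(1-2t)+O(\delta)\leqslant-2+O(\delta)$. Comparison with (12) completes the proof of (i).

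By (14), $\tau H_i(y)=1-t/\Lambda+O(\delta)$. For $l<i$ we have $\tau b_l\geqslant(2\Lambda-1)t$. For $l>i$ we have $b_l\geqslant0$ and $6\Lambda\lambda\omega_{li}\geqslant3\Lambda$. In both cases $\tau H_l(y)\geqslant2$. So $h$ is affine near $y$ with gradient $q_i$, and
$$\tau h(y)=K(1-t/\Lambda)+O(\delta).$$
This is at least $M+O(\delta)$ if $t\leqslant\Lambda/\theta$, and it is $O(\delta)$ if $t=\Lambda$. Comparison with (13) proves (ii) and (iii). $\square$

**Proposition 5.2.** *Let $\delta$ be small enough and $\tau_*\geqslant4c/\delta^2$. Suppose that either the system is triangular and the update rule is arbitrary, or the system is diagonal and the three-plane rule is used. Then the inner loop at $x$ with $\tau_1=T$ produces, in this order,*

*(a) the null step $x-g_0/T$;*

*(b) for $i=1,\dots,N$, the null steps $y(i,t)$, $t=1,\theta,\theta^2,\dots,\Lambda$, with parameter $tT_i$;*

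*(c) the serious step $x^+=(\alpha/\tau_*,-\chi_0,0,0)$, with parameter $\tau_*$.*

**Proof.** We use two observations.

First, suppose that $\bar m\leqslant\phi_k$ is affine and that $\phi_k(y)\leqslant\bar m(y)$ at $y=x-\nabla\bar m/\tau_k$. Then $y$ satisfies the optimality condition of Step 3, so
$$y^k=y\quad\text{and}\quad m_k^*=\bar m.\tag{15}$$

Second, a tangent $t_k=p_l$ obtained with $\tau_k=T_l$ is not shifted. Indeed, (4) gives $\|y^k-x\|^2\leqslant2/T_l^2$, while
$$p_l(x)\leqslant-\frac{M\sigma}{T_l}\leqslant-\frac{2c}{T_l^2}\quad(l\leqslant N),\qquad p_{N+1}(x)=-2\delta\chi_0\leqslant-\frac{\delta^2}{2\tau_*}\leqslant-\frac{2c}{\tau_*^2}.$$
If in addition $F(y^k,x)>0$, then $m_k(y^k)>0$, and Step 6 leaves the parameter unchanged.

(a) At $y^1=x-g_0/T$ we have $TP_1(y^1)=1-\sigma$ and $TP_l(y^1)\leqslant1$ for all $l$. Since $M_1=2M$, it follows that $f-f(x)=p_1$ near $y^1$. Moreover,
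$$Tp_1(y^1)=2M(1-\sigma)-1+O(\delta)>0,\qquad Th(y^1)\leqslant K(1-8\Lambda)<0 .$$
So $y^1$ is a null step, $m_1=p_1$ and $\tau_2=T_1$.

(b) We argue by induction. Suppose that the list is correct up to the step preceding $y(i,t)$, that $\tau_k=tT_i$, and that $m_{k-1}=p_i$ if $t=1$, while $m_{k-1}^*=\bar m_{i,t/\theta}$ if $t>1$.

If $t=1$, then $\phi_k\geqslant\max\{m_0,p_i\}\geqslant\bar m_{i,1}$. If $t>1$, then $\bar m_{i,t}$ is a convex combination of $m_0$ and $\bar m_{i,t/\theta}$, because $0<\lambda_i(t)<\lambda_i(t/\theta)$. So again $\phi_k\geqslant\bar m_{i,t}$ by (2).

The planes generated so far are $m_0$, the planes $p_1,\dots,p_i$, and planes with gradients $q_l$, $l\leqslant i$. A plane with gradient $q_l$ lies below $q_l^\top(\cdot-x)$. For a triangular system, $\omega_{li}=0$ for all these $l$. For a diagonal system and the three-plane rule, only $l=i$ can occur in $\phi_k$, since the aggregate planes so far involve only $m_0$ and the $p_l$. In both cases Lemma 5.1(i) gives $\phi_k\leqslant m_0=\bar m_{i,t}$ at $y(i,t)$. By (15),
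$$y^k=y(i,t),\qquad m_k^*=\bar m_{i,t}.$$

If $t<\Lambda$, Lemma 5.1(i) and (ii) show that this is a null step with $g_k=q_i$ and $m_k(y^k)<m_0(y^k)=\phi_k(y^k)<0$. Hence the parameter is multiplied by $\theta$. If $t=\Lambda$, Lemma 5.1(iii) and the second observation give a null step with $m_k=p_{i+1}$ and $\tau_{k+1}=T_{i+1}$. This completes the induction.

(c) Now $\tau_k=\tau_*$ and $\phi_k\geqslant\bar m:=(1-1/M)m_0+p_{N+1}/M$. Direct calculation gives $x-\nabla\bar m/\tau_*=x^+$ and
$$m_0(x^+)=p_{N+1}(x^+)=-\frac{\alpha^2}{\tau_*}-2\delta\chi_0\geqslant-\frac{\alpha^2+\delta^2}{\tau_*}.$$
All other planes are lower at $x^+$. Indeed, for $l\leqslant N$, (9) and (10) give
$$p_l(x^+)-m_0(x^+)\leqslant\frac{\delta^2-\sigma}{\tau_*}<0,\qquad q_l^\top(x^+-x)=-2\chi_0\leqslant-\frac\delta{2\tau_*}<m_0(x^+).$$
So $y^k=x^+$ by (15).

Finally, $f(x^+)-f(x)=-\alpha^2/\tau_*$ and $h(x^+)=-\chi_0\leqslant-\alpha^2/\tau_*$. Since $\gamma(\alpha^2+\delta^2)=\gamma(2-\gamma)\alpha^2\leqslant\alpha^2$, the step is accepted. $\square$

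Every subgradient in this loop is taken at a point near which the function concerned is affine. The run therefore does not depend on how subgradients are selected.

## 6. Complexity of the outer loop

**Theorem 6.1.** *There are positive constants $\varepsilon_0,c_1,c_2,n_0$, depending only on the parameters, such that the following statements hold for Algorithm 2.1 with $0<\varepsilon\leqslant\varepsilon_0$.*

*(i) On every instance with $h$ weakly convex, and with every update rule, the algorithm stops after $O(\varepsilon^{-2})$ serious steps and $O(\varepsilon^{-4})$ trial steps.*

*(ii) With the complete rule, it stops on every instance after at most $\exp\exp(c_2/\varepsilon)$ trial steps. There is an instance of dimension $O(\varepsilon^{-3})$ on which it makes at least $\exp\exp(c_1/\varepsilon)$ serious steps with every update rule.*

*(iii) With every update rule, it stops on every instance in $\mathbb R^n$ after at most $\exp\big((c_2/\varepsilon)^{n+1}\big)$ trial steps. For $n\geqslant n_0$ there is an instance in $\mathbb R^n$ on which it makes at least $\exp\exp(c_1n)$ serious steps with the three-plane rule.*

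*In both lower bounds, $f$ is convex, $h$ is concave, and both are piecewise affine. The set $\mathbf C$ is a unit ball whose interior contains all trial steps of the inner loops counted. There is a unit vector $e$ such that*
$$g^\top e\leqslant-\varepsilon\quad\text{for all }y\in\mathbb R^n\text{ and }g\in\partial f(y)\cup\partial h(y).\tag{16}$$

It remains to repeat the inner loop of Section 5 and to normalize the data.

**Lemma 6.2.** *There are positive constants $\delta,c_0,N_0$ with the following property. Let an $(N,\delta)$-system in $\mathbb R^d$ have radius $R$, where $N\geqslant N_0$, and let $\varepsilon\leqslant c_0/R$. Then there is an instance in $\mathbb R^{d+3}$, with the properties listed at the end of Theorem 6.1, on which the algorithm makes at least $\lfloor T\Lambda^N/2\rfloor$ serious steps. This holds for every update rule if the system is triangular, and for the three-plane rule if it is diagonal.*

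**Proof.** Fix $\delta$ as in Proposition 5.2, and choose $N_0\geqslant1$ with $T\Lambda^{N_0}\geqslant4c/\delta^2$.

*Repetition.* The isometry
$$S(\xi,\chi,\zeta,z)=(\xi+\alpha/\tau_*,\,-\chi,\,\zeta,\,z)$$
satisfies $Sx=x^+$, $f\circ S=f-\alpha^2/\tau_*$ and $h\circ S=h$. Thus $F$ is unchanged when $S$ is applied to both arguments. After the serious step we have $\tau^\sharp\geqslant\tau_*/\theta\geqslant T$, so the next inner loop starts with $\tau_1=T$. Proposition 5.2 therefore applies again, transported by $S$. By induction, the serious iterates are $x,Sx,S^2x,\dots$

Each serious step has length at most $1/\tau_*$. Each trial step is within $\sqrt2/T$ of its serious iterate. Every $u_k$ has first coordinate $\alpha$, so $v_k\geqslant\alpha^2$ by (4).

*A descent direction.* Along $(1,0,\alpha/(4M),0)$, every piece of $f$ has slope at most $-\alpha/2$, and every piece of $h$ has slope at most $-\alpha/(4M)$. Along the corresponding unit vector $e$, all slopes are at most $-\alpha/(8M)$.

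*Normalization.* The functions (8) are $LR$-Lipschitz for a constant $L$, which we take to be at least $\max\{1,8/T\}$. Put $\nu=1/(LR)$, and replace $f$, $h$ and $x$ by
$$\nu^2f(\cdot/\nu),\qquad\nu^2h(\cdot/\nu),\qquad x^1=\nu x .$$
The new functions are $1$-Lipschitz. Points and gradients are multiplied by $\nu$, while function values, proximal terms and downshifts are multiplied by $\nu^2$. So the run is the same up to scale, with the same parameters $\tau_k$.

Put $c_0=\alpha/(8ML)$. For $\varepsilon\leqslant c_0/R$ we obtain (16). Also $v_k\geqslant\nu^2\alpha^2>\varepsilon^2$, so the stopping test is not met.

Let $\mathbf C$ be the unit ball centred at $x^1$. Then $f(x^1)-f\leqslant1$ on $\mathbf C$, and we have an instance. The first $\lfloor\tau_*/2\rfloor$ inner loops start within distance $1/2$ of $x^1$, and their trial steps lie within distance $3/4$ of $x^1$. The presence of $\mathbf C$ thus changes neither these trial steps nor their aggregate planes. Since $\tau_*=T\Lambda^N$, the proof is complete. $\square$

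**Proof of Theorem 6.1.** (i) By Lemma 3.2 there is no large increase. Hence $\tau_k\leqslant\max\{T,\theta\bar\tau\}$, and Lemma 3.1 applies.

For the upper bounds in (ii) and (iii), note that $\log B=O(1/\varepsilon)$. By Lemma 3.1 and Proposition 3.4, the logarithm of the number of trial steps is $O(\bar N/\varepsilon)$. The two values of $\bar N$ give the two bounds.

For the lower bound in (ii), use Lemma 4.1(i) with $D=\lfloor c_3/\varepsilon\rfloor$, where the constant $c_3>0$ is so small that $R\leqslant c_0/\varepsilon$. For small $\varepsilon$, Lemma 6.2 gives $\lfloor T\Lambda^{2^D-1}/2\rfloor$ serious steps in dimension $O(D^3)$.

For the lower bound in (iii), Lemma 4.1(ii) provides, for large $n$, a diagonal system in $\mathbb R^{n-3}$ with $N\geqslant\exp(c_4n)$ and $R=O(1)$, where $c_4>0$ is a constant. Choose $\varepsilon_0$ so that $\varepsilon_0\leqslant c_0/R$ for all these systems, and apply Lemma 6.2. $\square$

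For problems without the constraint $h$, [1, Proposition 9.5] covers objectives that are lower-$C^1$ or upper-$C^1$ at each point. Taking the maximum of one function of each kind is already enough to produce the same slowness.

**Corollary 6.3.** *Both lower bounds of Theorem 6.1 also hold when Algorithm 2.1, with $F(y,x)=\tilde f(y)-\tilde f(x)$, minimizes a suitable $1$-Lipschitz piecewise affine function $\tilde f$ over a unit ball. The function $\tilde f$ is the maximum of a convex and a concave function.*

**Proof.** With the data (8), put $\tilde f(y)=\max\{f(y),\,h(y)-\alpha\xi+\delta\chi_0\}$. Then $\tilde f=f$ near $x$, $\tilde f\circ S=\tilde f-\alpha^2/\tau_*$, and
$$\tilde f(y)-\tilde f(x)=\max\{f(y)-f(x),\,h(y)-\alpha\xi\}.$$
At each trial step of Proposition 5.2, the additional term equals $-\alpha^2/\tau_k$. It is absorbed by the errors $O(\delta)$ in Lemma 5.1, with $q_l$ replaced by $q_l-(\alpha,0,0,0)$. It only strengthens the inequalities involving $h$ and $q_l$ in parts (a) and (c) of Proposition 5.2. So the trial steps are unchanged, and the repetition and normalization in Lemma 6.2 apply. $\square$

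For problem (1), where $h$ is available separately, the slowness can be removed. The remedy is to linearize the weakly concave function at the serious iterate, an idea used in [16, 17].

**Proposition 6.4.** *Modify Algorithm 2.1 by including in every working model at $x$ a plane $\ell=h(x)+g^\top(\cdot-x)$ with $g\in\partial h(x)$. Then the bounds of Theorem 6.1(i) hold on every instance.*

**Proof.** The plane $\ell$ is $1$-Lipschitz and nonpositive at $x$, so (3), (4) and Lemmas 3.1 and 3.2 remain valid. At a large increase $k$, the function $h$ would be weakly concave, and
$$\gamma\phi_k(y^k)<h(y^k)\leqslant\ell(y^k)+\|y^k-x\|^2\leqslant\phi_k(y^k)+v_k/\tau_k^2 .$$
This gives $\tau_k<1/(1-\gamma)\leqslant\bar\tau$, a contradiction. Hence $\tau_k\leqslant\max\{T,\theta\bar\tau\}$, and Lemma 3.1 applies. $\square$

## 7. Conclusion

For the first-order algorithm without recycling, the different hypotheses on $f$ and $h$ in [1, Theorem 9.1] correspond to a jump from polynomial to doubly exponential worst-case complexity. The top exponent is of order $1/\varepsilon$ for the complete rule and, at a fixed small tolerance, of order $n$ for the three-plane rule. Our examples use a nonsmooth convex objective and exponentially many affine pieces. They do not settle the worst case when both $f$ and $h$ are weakly concave, or when planes are recycled between inner loops.

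## References

[1] M. N. Dao: Bundle method for nonconvex nonsmooth constrained optimization, J. Convex Anal. 22(4) (2015) 1061–1090.

[2] M. N. Dao, J. Gwinner, D. Noll, N. Ovcharova: Nonconvex bundle method with application to a delamination problem, Comput. Optim. Appl. 65 (2016) 173–203.

[3] M. Díaz, B. Grimmer: Optimal convergence rates for the proximal bundle method, SIAM J. Optim. 33(2) (2023) 424–454.

[4] Y. Ding, Y.-X. Yuan: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints, arXiv:2611.06739 (2026).

[5] J. Forster, N. Schmitt, H. U. Simon: Estimating the optimal margins of embeddings in Euclidean half spaces, in: Computational Learning Theory (COLT 2001), Lecture Notes in Comput. Sci. 2111, Springer, Berlin (2001).

[6] M. Gabarrou, D. Alazard, D. Noll: Design of a flight control architecture using a non-convex bundle method, Math. Control Signals Syst. 25(2) (2013) 257–290.

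[7] G. H. Hardy, J. E. Littlewood, G. Pólya: Inequalities, 2nd ed., Cambridge University Press, Cambridge (1952).

[8] W. B. Johnson, J. Lindenstrauss: Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984) 189–206.

[9] K. C. Kiwiel: An aggregate subgradient method for nonsmooth convex minimization, Math. Program. 27(3) (1983) 320–341.

[10] K. C. Kiwiel: Efficiency of proximal bundle methods, J. Optim. Theory Appl. 104(3) (2000) 589–603.

[11] S. Kong, A. S. Lewis: The cost of nonconvexity in deterministic nonsmooth optimization, arXiv:2210.00652 (2022).

[12] J. Liang, R. D. C. Monteiro, H. Zhang: Proximal bundle methods for hybrid weakly convex composite optimization problems, arXiv:2303.14896 (2023, revised 2026).

[13] R. Mifflin: A modification and extension of Lemaréchal's algorithm for nonsmooth minimization, Math. Programming Stud. 17 (1982) 77–90.

[14] A. S. Nemirovsky, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization, Wiley, New York (1983).

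[15] D. Noll: Cutting plane oracles to minimize non-smooth non-convex functions, Set-Valued Var. Anal. 18(3–4) (2010) 531–568.

[16] G. M. Sempere, W. de Oliveira, J. O. Royset: An implementable proximal-type method for computing critical points to minimization problems with a nonsmooth and nonconvex constraint, arXiv:2407.07471 (2024).

[17] K. Syrtseva, W. de Oliveira, S. Demassey, W. van Ackooij: Minimizing the difference of convex and weakly convex functions via bundle method, preprint, Optimization Online (2023).
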